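\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{On the Acceleration of Bundle Methods over Arbitrary Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
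The $1/N^2$ rate of accelerated methods is optimal over a high-dimensional Euclidean ball, but other feasible sets allow faster rates. These were recently found for $\ell_p$ balls. We treat arbitrary compact convex sets by relating the smooth problem to the nonsmooth one. Our results concern the oracle complexity of deterministic first-order methods. For the Euclidean norm, every feasible set and every $\alpha>0$, we prove that Lipschitz convex functions can be minimized at the rate $N^{-\alpha}$ if and only if convex functions with a $\nu$-H\"older gradient can be minimized at the rate $N^{-\nu-(1+\nu)\alpha}$. The equivalence holds up to powers of $\log N$, with constants independent of the set and of the dimension. For an arbitrary norm, the ``if'' part still holds, and the ``only if'' part holds with $\alpha/2$ in place of $\alpha$ in the smooth rate. The upper bounds come from a bundle method that accelerates any cutting-plane rule in any norm and needs exact oracle answers only at serious steps. We then show that an arbitrary first-order method for the nonsmooth problem yields such a rule.
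\end{abstract}

\section{Introduction}

\subsection{Problem setup}
Let $\|\cdot\|$ be a norm on $\R^n$ and let $X\subset\R^n$ be a known compact convex set of diameter $D>0$. We study
\begin{equation}\label{pb}
f^*=\min_{x\in X}f(x),
\end{equation}
where $f$ belongs to the class $\cF_\nu(L)$ of differentiable convex functions on $\R^n$ such that
\[
\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^\nu,\qquad \forall x,y\in\R^n .
\]
Here $\nu\in(0,1]$, and $\nu=1$ is the usual smooth case.

A \emph{method} is a deterministic procedure that calls an oracle at points of $X$ and returns a point $\hat x\in X$. Its \emph{error} is $f(\hat x)-f^*$. Only oracle calls are counted. We compare two quantities:
\begin{itemize}
\item $\cE_\nu(N)$ is the infimum of the worst-case error on $\cF_\nu(1)$ over all methods with at most $N$ evaluations of $(f,\nabla f)$. For $\cF_\nu(L)$ it is multiplied by $L$.
\item $e_N$ is the same infimum for $1$-Lipschitz convex functions on $\R^n$, when the oracle returns the value and an arbitrary subgradient.
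\end{itemize}
Both depend on $X$ and on the norm.

\subsection{Motivation}
Bundle methods were designed for nonsmooth problems. Answering a question raised in \cite{DG}, Fersztand and Sun \cite{FS} showed that a proximal bundle method (PBM) can also be accelerated on smooth problems. They use smoothness to make each cutting plane deeper, and they reach the rate $1/N^2$ up to logarithms.

That rate is the right target only for feasible sets as large as a Euclidean ball. Over the $\ell_1$ ball, with Euclidean smoothness, it can be improved to $1/N^3$ up to logarithms \cite{MBGM}. This leads to a broader form of the question in \cite{FS}. \emph{Does every method for the nonsmooth problem over $X$ have an accelerated counterpart, and does this account for all the acceleration that is possible over $X$?} A positive answer should take the form
\begin{equation}\label{law}
\cE_\nu(N)\approx \frac{e_N^{1+\nu}}{N^\nu}.
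\end{equation}
For the Euclidean ball in high dimension, $e_N\approx N^{-1/2}$, and \eqref{law} is the classical rate $N^{-(1+3\nu)/2}$.

There are two obstacles. Acceleration schemes rely on a prox-function or on a bound for the movement of their centers, and a general set comes with neither. Moreover, a general nonsmooth method expects exact answers from one fixed Lipschitz function, whereas an accelerated scheme produces cuts at other points and with uncontrolled slopes.

\subsection{Contribution}
\begin{enumerate}
\item We give a bundle method that accelerates any cutting-plane rule, for any $X$ and any norm (Theorem~\ref{thm:alg}). It needs no prox-function and no movement bound, and its null steps accept inexact cuts.
\item We prove the lower bound in \eqref{law} for every $X$, up to a constant for the Euclidean norm and up to a factor $(\log N)^\nu$ for any norm (Theorem~\ref{thm:lower}).
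\item For the Euclidean norm and every $X$, we prove the upper bound in \eqref{law} up to a factor $(\log N)^{1+\nu}$, with $e_N$ replaced by the mean of $e_0,\dots,e_{N-1}$. The same holds for polyhedral norms, with a logarithmic dependence on the number of facets (Theorem~\ref{thm:main}).
\item For the Euclidean norm and every $X$, we prove \eqref{law} at the level of polynomial rates, for every exponent and up to logarithms. For an arbitrary norm, our upper bound loses a factor $2$ in the nonsmooth exponent (Theorem~\ref{thm:power}).
\item For $\ell_p$ balls with $1\le p\le2$, the Euclidean norm and $n>N$, we obtain the optimal rate with no logarithmic factor (Corollary~\ref{cor:lp}).
\end{enumerate}

\subsection{Related work}
\paragraph{Acceleration of bundle methods}
Lan \cite{Lan} accelerated the level method. We borrow from his work the phases and the queries between the incumbent and the center; see also \cite{BN} for such queries. After \cite{FS}, Liao, Madden and Zheng \cite{LMZ} removed the logarithm for the PBM, and Lin and Zhang \cite{LZ} gave a PBM that is universal over H\"older classes under quadratic growth. These bounds do not exploit the shape of $X$. Smooth lower models were also developed by Florea and Nesterov \cite{FN}. Oracles that are exact only below a target value are studied in \cite{OS}.

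\paragraph{Complexity in other geometries}
The classical theory \cite{NY,NN,GN} covers an $\ell_p$ ball with its own norm, and \cite{AGJ} gives upper bounds for more general sets through prox-functions. Guzm\'an \cite{Guz} asked what happens when the ball and the norm differ. The closest work to ours is that of Mart\'inez-Rubio, Bullins, Guzm\'an and Molina \cite{MBGM}. They settle this question up to logarithms for $\ell_p$ balls and $\ell_q$ norms, with a polynomial-time algorithm based on movement bounds. Loginov et al.\ \cite{Log} also study mismatched geometries, including higher-order oracles. Our results apply to arbitrary convex sets, but give no bound on the arithmetic cost. Our lower bound turns the offset-and-smooth construction of \cite{GN} into a reduction.

\paragraph{Martingales and online prediction}
The use of dyadic martingales to describe the geometry of a space goes back to Pisier \cite{Pis}. Links between martingales, learning complexities and convex optimization are developed in \cite{SST,Sri}. The conversion of a mistake bound into a small family of forecasters comes from \cite{BPS,RST}. Mourtada \cite{Mou} relates the Wills functional, which we use in Section~\ref{sec:fast}, to prediction, covering numbers and local Gaussian widths.

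\subsection{Cutting rules and oracles}
The following game isolates what a cutting-plane method does.

\begin{definition}[Cutting rule]
Let $r>0$ and $V_0=X$. In round $t$, a \emph{cutting rule with margin $r$} proposes a point $z_t\in\R^n$, as a function of the previous replies. It receives a reply $g_t$ with $\|g_t\|_*=1$, and the surviving set becomes
\[
V_t=\{u\in V_{t-1}:\ip{g_t}{z_t-u}\ge r\}.
\]
We denote by $K(r)$ the smallest $K$ such that some rule has $V_K=\varnothing$ for all replies.
\end{definition}

The function $K$ is finite, since a rule may propose the points of a finite $r/2$-net. It is nonincreasing, and $K(r)=1$ for $r>D$.

Our algorithm works with an oracle that is weaker than the usual one. Let $\ell_y(u)=f(y)+\ip{\nabla f(y)}{u-y}$.

\begin{definition}[On-demand oracle]
A call consists of a point $y\in X$ and a target $\gamma\in\R\cup\{+\infty\}$. If $f(y)\le\gamma$, the oracle returns $\ell_y$, and we call the answer \emph{exact}. Otherwise it returns any affine function $\ell$ with $\ell\le f$ on $\R^n$ and $\ell(y)>\gamma$.
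\end{definition}

We define $\cE_\nu(N,S)$ like $\cE_\nu(N)$, for methods that always make at most $N$ such calls and receive at most $S$ exact answers. A method may always choose $\gamma=+\infty$, and the oracle may always return $\ell_y$. Hence $\cE_\nu(N,N)=\cE_\nu(N)$.

\paragraph{Paper overview}
Section~\ref{sec:alg} bounds $\cE_\nu$ from above in terms of $K$. Section~\ref{sec:lower} bounds it from below in terms of $e_N$. Section~\ref{sec:rules} bounds $K$ in terms of the sequence $(e_k)$. The main results are assembled in Section~\ref{sec:main}.

\subsection{Definitions and notations}
We write $\|\cdot\|_*$ for the dual norm, $B(z,r)$ for the closed ball, and $x^*$ for a solution of \eqref{pb}. A norm is \emph{$m$-polyhedral} if $\|x\|=\max_{i\le m}|\ip{w_i}{x}|$ for some $w_1,\dots,w_m$. In the Euclidean case, $P_F$ is the orthogonal projection on $F$, and $w(Y)=\E\sup_{y\in Y}\ip{G}{y}$ is the Gaussian width of $Y$, where $G$ is a standard Gaussian vector.

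The sequence $(e_k)$ is nonincreasing, and the functions $\|\cdot-x\|$ with $x\in X$ show that $e_0\ge D/2$. We set
\[
\bar e_N=\frac1N\sum_{k=0}^{N-1}e_k .
\]
Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants and $C_\alpha$ denotes a constant depending only on $\alpha$. They may change from line to line.

\section{An accelerated bundle method in an arbitrary norm}\label{sec:alg}

\subsection{Algorithm description}
Algorithm~\ref{alg} keeps an incumbent $x$, at which $f$ and $\nabla f$ are known, and a center $z$ proposed by a cutting rule. Serious steps move the incumbent. Null steps provide the replies to the rule.

\begin{algorithm}[ht]
\caption{Accelerated bundle method over a cutting rule}\label{alg}
\begin{algorithmic}[1]
\Require $L$, $\nu$, $x_0\in X$, $r>0$, $\tau\in(0,1/2]$
\State $\epsilon\gets 8L\tau^\nu r^{1+\nu}$; let $J\ge0$ be the smallest integer with $8^{J+1}\epsilon\ge LD^{1+\nu}$
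\State Call $(x_0,+\infty)$, choose $x\in\argmin_X\ell_{x_0}$, and call $(x,+\infty)$
\For{$j=J,J-1,\dots,0$}
  \State $\Delta\gets8^j\epsilon$, \ $r_j\gets2^jr$, \ $\tau_j\gets\min\{2^j\tau,1/2\}$
  \State Start a cutting rule with margin $r_j$ and length $K(r_j)$
  \While{its surviving set is nonempty}
    \State Let $z$ be its proposal; \ $Q\gets X\cap B(z,r_j)$; \ $W\gets X$
    \If{$Q\ne\varnothing$}
      \Loop
        \State Choose $v\in\argmin_{u\in Q}\ip{\nabla f(x)}{u}$
        \State $y\gets x+\tau_j(v-x)$, \ $\gamma\gets f(x)-\tau_j\Delta/2$
        \State Call $(y,\gamma)$ and let $\ell$ be the answer
        \If{$\ell(y)\le\gamma$} \Comment{null step test}
          \State $x\gets y$ \Comment{serious step}
        \Else
          \State $W\gets\{u\in X:\ell(u)\le f(x)-\Delta\}$ and exit the loop \Comment{null step}
        \EndIf
      \EndLoop
    \EndIf
    \State Reply with $g$ such that $\|g\|_*=1$ and $\ip{g}{z-u}\ge r_j$ for all $u\in W$\label{line:reply}
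  \EndWhile
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\subsection{Main idea: cuts of a smooth function are deep}
In the Euclidean case with $\nu=1$, every affine minorant $\ell$ of $f$ satisfies
\[
f(x)-\ell(x)\ge\frac1{2L}\|\nabla\ell-\nabla f(x)\|^2 .
\]
This is the constraint that defines the smooth model of \cite{FS}. It is equivalent to saying that $\ell$ lies below the quadratic upper model of $f$ at $x$. In that form it makes sense in any norm, and it does not require $\ell$ to touch $f$. We use it to show that a cut which rejects the trial point also excludes a whole ball around the center.

\begin{lemma}\label{lem:deep}
Let $f\in\cF_\nu(L)$, $x\in X$, $\tau\in(0,1/2]$ and $Q=X\cap B(z,r)\neq\varnothing$. Let $v$ minimize $\ip{\nabla f(x)}{\cdot}$ over $Q$, and let $y=x+\tau(v-x)$. Every affine $\ell\le f$ satisfies
\[
\ell(y)\le(1-\tau)f(x)+\tau\min_{u\in Q}\ell(u)+4L(\tau r)^{1+\nu}.
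\]
\end{lemma}

\begin{proof}
For $u\in Q$, let $x'=x+\frac{\tau}{1-\tau}(v-u)$. Then $y=(1-\tau)x'+\tau u$, and $\ip{\nabla f(x)}{x'-x}\le0$ by the choice of $v$. Since $\|v-u\|\le2r$,
\[
\ell(x')\le f(x')\le f(x)+\frac{L}{1+\nu}\Big(\frac{2\tau r}{1-\tau}\Big)^{1+\nu}.
\]
We insert this in $\ell(y)=(1-\tau)\ell(x')+\tau\ell(u)$ and use $(1-\tau)^{-\nu}\le2^\nu$ and $2^{1+2\nu}/(1+\nu)\le4$.
\end{proof}

\subsection{Overall convergence rate}

\begin{theorem}\label{thm:alg}
For any norm, any $X$ and any $f\in\cF_\nu(L)$, Algorithm~\ref{alg} has error at most $8L\tau^\nu r^{1+\nu}$. It receives at most $32/\tau+32J+34$ exact answers and makes at most $\sum_{j=0}^JK(2^jr)$ other calls. Moreover, $J\le\max\{0,\log_2(D/(\tau r))\}$.
\end{theorem}

\begin{proof}
We first check that the reply in line~\ref{line:reply} exists. In phase $j$ we have $8L\tau_j^\nu r_j^{1+\nu}\le2^{j(1+2\nu)}\epsilon\le\Delta$. At a null step, $\ell(y)>f(x)-\tau_j\Delta/2$, so Lemma~\ref{lem:deep} gives
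\[
\min_Q\ell>f(x)-\Delta/2-4L\tau_j^\nu r_j^{1+\nu}\ge f(x)-\Delta .
\]
Thus the convex set $W$ is disjoint from $B(z,r_j)$. This is also true when $Q=\varnothing$. A functional separating the two sets is a valid reply, and any unit functional is valid if $W$ is empty.

Next, we show that phase $j$ starts with $f(x)-f^*\le8\Delta$ and ends with $f(x)-f^*\le\Delta$. After the initialization, $f(x)\le\ell_{x_0}(x)+LD^{1+\nu}\le f^*+8^{J+1}\epsilon$. Suppose that phase $j$ starts as claimed. A serious step lowers $f(x)$ by at least $\tau_j\Delta/2$, so the phase has at most $16/\tau_j$ serious steps. It has at most $K(r_j)$ null steps. When it ends, some reply has removed $x^*$ from the surviving set. For that reply $x^*\notin W$, so the reply followed a null step, and $f^*\ge\ell(x^*)>f(x)-\Delta$ at that time. As $f(x)$ never increases, the claim follows.

The number of exact answers is at most $2+\sum_{j\le J}16(2^{-j}/\tau+2)$. Finally, if $J\ge1$, then $8^J\epsilon<LD^{1+\nu}$. Hence $8^J<(D/(\tau r))^{1+\nu}$, which gives the bound on $J$.
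\end{proof}

We will use the theorem in the following form.

\begin{corollary}\label{cor:alg}
Let $N\ge2$ and let $r>0$ satisfy $\sum_{j\ge0}(K(2^jr)-1)\le N/4$. If $C\log(N+D/r)\le S\le N$, then
\[
\cE_\nu(N,S)\le C\,\frac{r^{1+\nu}}{S^\nu}.
\]
\end{corollary}

\begin{proof}
Take $\tau=128/S$. For $C$ large, $\tau\le1/2$, and $J\le2\log_2(N+D/r)$ gives $32J+34\le S/4$. There are then at most $S/2$ exact answers and at most $N/4+J+1\le N/2$ other calls.
\end{proof}

\begin{remark}[Functions that are smooth only on $X$]
Lemma~\ref{lem:deep} uses smoothness outside $X$. With the usual oracle this can be avoided, at the cost of at most doubling the number of calls. Evaluate $f$ and $\nabla f$ at $y=x+\tau_j(v-x)$ for any $v\in Q$, and let $u$ minimize $\ell_y$ over $Q$. If $\ell_y(u)>f(x)-\Delta$, take a null step with $\ell=\ell_y$. Otherwise $y'=x+\tau_j(u-x)$ satisfies
\[
f(y')\le\ell_y(y')+2L(\tau_jr_j)^{1+\nu}\le f(x)-\tau_j\Delta/2,
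\]
and we take a serious step to $y'$. All our upper bounds on $\cE_\nu(N)$ therefore hold for this larger class.
\end{remark}

\section{A lower bound in an arbitrary norm}\label{sec:lower}

We now turn a method for smooth functions into a method for Lipschitz functions. We need a local smoothing of a maximum, whose construction is given in Appendix~\ref{app:smooth}. In this section, $\kappa=1$ if the norm is Euclidean and $\kappa=\log(N+2)$ otherwise.

\begin{lemma}\label{lem:smooth}
Let $N\ge1$ and $\delta>0$. To each list $p_1,\dots,p_t$ of $1$-Lipschitz affine functions with $1\le t\le N+1$, one can associate a function $f_t\in\cF_\nu(3(\kappa/\delta)^\nu)$ such that:
\begin{enumerate}
\item[(a)] $\max_{i\le t}p_i\le f_t\le\max_{i\le t}p_i+\delta$;
\item[(b)] appending $p_{t+1}$ to the list gives $f_{t+1}\ge f_t$;
\item[(c)] if $p_{t+1}(y)\le\max_{i\le t}p_i(y)-\delta$, then $f_{t+1}$ and $f_t$ have the same value and gradient at $y$.
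\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
For any norm, any $X$ and $1\le S\le N$,
\[
\cE_\nu(N,S)\ge\frac{e_N^{1+\nu}}{12\,(\kappa(S+1))^\nu}.
\]
\end{theorem}

\begin{proof}
Assume $e_N>0$ and let $\delta=e_N/(2(S+1))$ and $L=3(\kappa/\delta)^\nu$. Consider a method with $N$ calls, at most $S$ exact answers, and error at most $\eta$ on $\cF_\nu(1)$. After rescaling, it has error at most $L\eta$ on $\cF_\nu(L)$. We use it to minimize a $1$-Lipschitz convex function $h$.

At its $t$-th call $(y_t,\gamma_t)$, query $h$ at $y_t$, obtain a subgradient $g_t$, and append
\[
p_t=h(y_t)+\ip{g_t}{\cdot-y_t}-\delta s_t
\]
to the list. Here $s_t$ is the number of indices $i<t$ with $f_i(y_i)\le\gamma_i$. Answer with the tangent of $f_t$ at $y_t$. For the analysis, also append the function $p_{N+1}$ defined in the same way at the output $y_{N+1}=\hat x$.

We claim that the $t$-th answer is admissible for $f_{t'}$ whenever $t'\ge t$. If $f_t(y_t)>\gamma_t$, this follows from (b). Otherwise $s_i\ge s_t+1$ for all $i>t$, so
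\[
p_i(y_t)\le h(y_t)-\delta s_i\le p_t(y_t)-\delta,
\]
and the answer remains exact by (c).

The simulation is thus a valid run on $f=f_{N+1}$, and in particular $s_{N+1}\le S$. By (a), $f(\hat x)\ge h(\hat x)-S\delta$ and $f\le h+\delta$. Hence $h(\hat x)-\min_Xh\le(S+1)\delta+L\eta$. We made $N$ queries to $h$, so $e_N\le e_N/2+L\eta$, which gives the result.
\end{proof}

\section{Building cutting rules from first-order methods}\label{sec:rules}

The upper bound involves $K$ and the lower bound involves $e_N$. A cutting rule has a harder task than a first-order method, because its replies need not be the subgradients of one function at the proposed points. In this section we show that a fast first-order method nevertheless implies a fast cutting rule.

\subsection{Two technical results}
We extract two geometric facts from an arbitrary first-order method. Both hold in any norm.

\begin{lemma}\label{lem:orth}
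Let $e_k<\rho$. There is a procedure with the following property. For $j=1,\dots,k+1$, it produces a point $a_j\in X$ that depends only on $h_1,\dots,h_{j-1}$. It then receives any functional $h_j$ with $\|h_j\|_*\le1$ that vanishes on
\[
F_j=\spn\{a_i-a_1:i\le j\}.
\]
At the end, no $x\in X$ satisfies $\ip{h_j}{x-a_1}\le-\rho$ for all $j\le k+1$.
\end{lemma}

\begin{proof}
Take a method with $k$ queries and error less than $\rho$ on $1$-Lipschitz convex functions. Let $a_1,\dots,a_k$ be its queries and $a_{k+1}$ its output. Answer $a_j$ with the value of $\varphi_j=\max_{i\le j}\ip{h_i}{\cdot-a_1}$ and the slope of its first active piece. For $i\ge j$ we have $\ip{h_i}{a_j-a_1}=0$. So all answers are valid for $\varphi_{k+1}$, and $\varphi_{k+1}(a_{k+1})\ge0$. It follows that $\min_X\varphi_{k+1}>-\rho$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $e_k<\rho$ and $\|w_i\|_*\le1$ for $i\le m$. There is a set of at most $(4m(1+D/\rho))^k$ points such that each $x\in X$ satisfies $\max_i|\ip{w_i}{x-p}|\le2\rho$ for one of these points $p$.
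\end{lemma}

\begin{proof}
Fix $x_0\in X$. Given $x\in X$, let $b_i$ be a multiple of $\rho$ nearest to $\ip{w_i}{x-x_0}$. Run a method with $k$ queries and error less than $\rho$ on $\varphi(u)=\max_i|\ip{w_i}{u-x_0}-b_i|$, always answering with an active affine piece. Each answer is determined by an index $i$, a sign and the value $b_i$, which leaves at most $4m(1+D/\rho)$ possibilities. This bounds the number of possible outputs $p$. Since $\varphi(x)\le\rho/2$, we have $\varphi(p)\le3\rho/2$, and the triangle inequality concludes.
\end{proof}

\subsection{Slow rates: a martingale argument}\label{sec:slow}
The next lemma turns a long cutting game into a binary tree of points. At each node, one branch accepts a cut made at the mean of the other branch. Below, $\sigma$ is uniform on $\{-1,1\}^T$, and an object indexed by $t$ is \emph{predictable} if it depends only on $\sigma_1,\dots,\sigma_{t-1}$.

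\begin{lemma}\label{lem:tree}
If $K(r)>T$, there are a point $x=x(\sigma)\in X$ and predictable affine functions $Y_1,\dots,Y_T$, with slopes of dual norm $1$, such that for all $t$:
\begin{enumerate}
\item[(a)] $Y_t(x)\le0$ whenever $\sigma_t=-1$;
\item[(b)] $\E[Y_t(x)\mid\sigma_1,\dots,\sigma_{t-1},\ \sigma_t=1]=r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $V\subseteq X$, let $K_V$ be the optimal length of the cutting game started from $V$, with $K_\varnothing=0$. We prove by induction on $T$ that $K_V>T$ yields such a tree with all its points in $V$. For $T=0$, take any point of $V$.

Let $T\ge1$. As $K_V>T-1$, there is a tree of depth $T-1$ in $V$. Let $z$ be the mean of its points. Some reply $g$ to the proposal $z$ leaves a set $V'=\{u\in V:\ip{g}{z-u}\ge r\}$ with $K_{V'}>T-1$, since otherwise $K_V\le T$. So there is also a tree of depth $T-1$ in $V'$. Use the first tree when $\sigma_1=1$, use the second when $\sigma_1=-1$, and set $Y_1(u)=\ip{g}{u-z}+r$.
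\end{proof}

A \emph{forecaster} is a predictable sequence $p=(p_1,\dots,p_T)$ in $\R^n$. A small family of forecasters can track the values $Y_t(x)$.

\begin{lemma}\label{lem:forecast}
Let the norm be Euclidean (set $m=1$) or $m$-polyhedral, and consider the tree of Lemma~\ref{lem:tree}. Let $k<T$, $e_k<\rho$ and $\rho\ge D/T$. There is a family $\cP$ of forecasters with $\log|\cP|\le Ck\log(m(T+1))$ such that, for every $\sigma$, some $p\in\cP$ satisfies
\[
|Y_t(x)-Y_t(p_t)|\le2\rho\quad\text{for all but at most $k$ values of $t$.}
\]
\end{lemma}

\begin{proof}
For a polyhedral norm, use the points of Lemma~\ref{lem:cover} as constant forecasters.

In the Euclidean case, fix $\sigma$ and let $g_t$ be the slope of $Y_t$. Start the procedure of Lemma~\ref{lem:orth} at stage $j=1$, and scan $t=1,\dots,T$. Call $t$ \emph{exceptional} if
\[
|\ip{P_{F_j^\perp}g_t}{x-a_1}|\ge\rho
\]
for the current stage $j$. In that case, give the procedure $h_j=\pm P_{F_j^\perp}g_t$, with the sign for which $\ip{h_j}{x-a_1}\le-\rho$, and move to stage $j+1$. By Lemma~\ref{lem:orth}, at most $k$ times are exceptional. At any other time, the point $q_t=a_1+P_{F_j}(x-a_1)$ satisfies $|\ip{g_t}{x-q_t}|<\rho$.

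We encode this scan by the exceptional times, their signs, and the coordinates of $x-a_1$ along the Gram--Schmidt basis of $a_2-a_1,a_3-a_1,\dots$. There are at most $k$ coordinates; we round them to multiples of $\rho/\sqrt k$ and pad them with zeros. There are at most $(2T+1)^k(2\sqrt k\,T+2)^k$ codes, and a single one if $k=0$.

A code and the signs $\sigma_1,\dots,\sigma_{t-1}$ determine the space $F_j$ and its basis at time $t$. Let $p_t$ be $a_1$ plus the combination of these basis vectors with the coded coordinates. Every code defines a forecaster in this way. For the code of $\sigma$, we have $\|p_t-q_t\|\le\rho/2$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:slow}
Let the norm be Euclidean (set $m=1$) or $m$-polyhedral. For any $X$, if $K(r)>T\ge1$, then
\[
Tr\le C\log(m(T+1))\sum_{k<T}e_k .
\]
\end{theorem}

\begin{proof}
Take the tree of Lemma~\ref{lem:tree} and let $n_\rho=\#\{t:Y_t(x)>4\rho\}$. By property (b),
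\begin{equation}\label{eq:layer}
\frac{Tr}{2}\le\E\sum_{t\le T}\max\{Y_t(x),0\}=4\int_0^\infty\E n_\rho\,d\rho .
\end{equation}
Let $k(\rho)=\#\{0\le k<T:e_k\ge\rho\}$. We claim that
\begin{equation}\label{eq:count}
\E n_\rho\le C\,k(\rho)\log(m(T+1))\qquad\text{for }\rho\ge D/T .
\end{equation}
This is clear if $k(\rho)=T$. Otherwise $k=k(\rho)$ satisfies $e_k<\rho$, and Lemma~\ref{lem:forecast} provides a family $\cP$.

For $p\in\cP$, let $I_t$ be the indicator of $Y_t(p_t)>2\rho$. Let $U_p=\sum_tI_t$, and let $M_p$ be the number of $t$ with $I_t=1$ and $\sigma_t=-1$. Since $I_t$ is predictable,
\[
Z_p=\prod_{t\le T}\Big(1+\frac{I_t\sigma_t}{2}\Big)=(3/2)^{U_p}\,3^{-M_p}
\]
has mean $1$.

Now fix $\sigma$ and take the forecaster given by Lemma~\ref{lem:forecast}. By property (a), it errs by more than $2\rho$ at each time counted in $M_p$. It also errs by more than $2\rho$ at each time with $Y_t(x)>4\rho$ and $I_t=0$. Hence $M_p\le k$ and $U_p\ge n_\rho-k$. So, for every $\sigma$,
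\[
(3/2)^{n_\rho-k}\,3^{-k}\le\sum_{p\in\cP}Z_p .
\]
Taking logarithms and applying Jensen's inequality gives $\E n_\rho\le4(k+\log|\cP|)$. This proves \eqref{eq:count}.

In \eqref{eq:layer}, the integral over $[0,D/T]$ is at most $D\le2e_0$. The rest is bounded by \eqref{eq:count} and the identity $\int_0^\infty k(\rho)\,d\rho=\sum_{k<T}e_k$.
\end{proof}

\subsection{Fast rates: centers of gravity for a log-concave measure}\label{sec:fast}
Theorem~\ref{thm:slow} cannot give a margin below $D/T$. To go further, we use the center-of-gravity rule with a measure adapted to $X$. The norm is Euclidean in this subsection.

We rely on Gr\"unbaum's inequality for log-concave densities \cite{LV}: every halfspace containing the centroid has probability at least $\exp(-1)>1/3$.

\begin{lemma}\label{lem:prior}
Let $\mu$ be a probability measure with a log-concave density. Let $\xi$ be a random vector with an even log-concave density such that $\E\ip{g}{\xi}^2\le s^2$ for all unit vectors $g$. Suppose that
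\begin{equation}\label{eq:shift}
\mu(x+A)\ge\exp(-b)\,\mathbb P(\xi\in A)
\end{equation}
for all $x\in X$ and all symmetric convex sets $A$. Then $K(Cs)\le4b+1$.
\end{lemma}

\begin{proof}
Let $r=Cs$ and $\Omega_0=\R^n$. The rule proposes the $\mu$-centroid $z_t$ of $\Omega_{t-1}$ and sets $\Omega_t=\{u\in\Omega_{t-1}:\ip{g_t}{u-z_t}\le0\}$. Then $\mu(\Omega_T)\le(2/3)^T$.

Fix the replies, and let $Z_t$ be an integer nearest to $\ip{g_t}{\xi}/r$. We have $|Z_t|\le2|\ip{g_t}{\xi}|/r$, so $\E Z_t^2\le4/C^2$. For $C$ large, the Shannon entropy of $Z_t$ is therefore at most $1/7$. The vector $(Z_1,\dots,Z_T)$ has entropy at most $T/7$, so it takes some value with probability at least $\exp(-T/7)$. This value corresponds to an intersection $H$ of slabs of width $r$. The set $A=(H-H)/2$ is symmetric and convex, and $|\ip{g_t}{a}|\le r/2$ for $a\in A$. By log-concavity and symmetry,
\[
\mathbb P(\xi\in A)\ge\mathbb P(\xi\in H)\ge\exp(-T/7).
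\]

If some $x\in X$ survives $T$ rounds, then $x+A\subseteq\Omega_T$. Hence $\exp(-b-T/7)\le(2/3)^T$, which forces $T\le4b$.
\end{proof}

For a compact set $Y$, define the Wills functional
\[
W_s(Y)=(2\pi s^2)^{-n/2}\int_{\R^n}\exp\big(-\dist(u,Y)^2/(2s^2)\big)\,du .
\]
Let $\mu$ have density proportional to $\exp(-\dist(\cdot,X)^2/(2s^2))$, and let $\xi=sG$. Since $\dist(x+a,X)\le\|a\|$ for $x\in X$, condition \eqref{eq:shift} holds with $b=\log W_s(X)$. Therefore
\begin{equation}\label{eq:wills}
K(Cs)\le1+4\log W_s(X).
\end{equation}

To bound $W_s(X)$, we use three known inequalities.
\begin{itemize}
\item \emph{McMullen \cite{McM}, see also \cite{Mou}.} If $Y$ is compact and convex, then $\log W_s(Y)\le w(Y)/s$.
\item \emph{Sudakov, see \cite{Ver}.} A $\rho$-separated subset of $Y$ has at most $\exp(Cw(Y)^2/\rho^2)$ points.
\item \emph{Milman and Pisier \cite{MP}, see also \cite[Section 2]{Mil}.} If $Y$ is compact, convex and symmetric, then
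\begin{equation}\label{eq:MP}
w(Y)\le C\sum_{k=1}^n\log(3k)\,\sup_{\dim F=k}\vol_k(P_FY)^{1/k}.
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:fast}
Let the norm be Euclidean, let $\alpha>1$, and suppose that $e_k\le(k+1)^{-\alpha}$ for all $k\ge0$. Then
\[
K(r)\le C_\alpha\,r^{-1/\alpha}\log^{2\alpha+2}(2/r),\qquad 0<r\le1 .
\]
\end{theorem}

\begin{proof}
Note that $D\le2$.

\emph{Volumes of projections.} Let $\dim F=k$. Apply Lemma~\ref{lem:cover} to an orthonormal basis of $F$, with $j=\lfloor k/\log(3k)\rfloor$ queries and $\rho=2(j+1)^{-\alpha}$. It covers $P_FX$ by at most $(4k(1+(k+1)^\alpha))^j\le C_\alpha^k$ cubes of side $4\rho$. Taking differences of these cubes,
\[
\vol_k\big(P_F(X-X)\big)^{1/k}\le C_\alpha\big(\log(3k)/k\big)^\alpha .
\]

\emph{Local widths.} For $i\ge0$, let $\rho_i=2\cdot2^{i(1/2-\alpha)}$ and $w_i=w\big((X-X)\cap B(0,\rho_i)\big)$. In \eqref{eq:MP}, we bound the terms with $k\le2^i$ by the volume of the ball and the others by the previous estimate. As $\alpha>1$,
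\[
w_i\le C\sum_{k\le2^i}\frac{\rho_i\log(3k)}{\sqrt k}+C_\alpha\sum_{k>2^i}\frac{\log^{\alpha+1}(3k)}{k^\alpha}\le C_\alpha(i+1)^{\alpha+1}2^{i(1-\alpha)} .
\]

\emph{Covering.} For $x\in X$, the set $X\cap B(x,\rho_i)$ has Gaussian width at most $w_i$. By Sudakov's inequality, it is covered by
\[
\exp(Cw_i^2/\rho_{i+1}^2)\le\exp\big(C_\alpha(i+1)^{2\alpha+2}2^i\big)
\]
balls of radius $\rho_{i+1}$ centered in $X$. We start from $\rho_0\ge D$ and iterate. This covers $X$ by $\exp(C_\alpha(i+1)^{2\alpha+2}2^i)$ convex sets of Gaussian width at most $w_i$.

The functional $W_s$ is subadditive under unions. With $s=2^{-i\alpha}$, McMullen's inequality gives
\[
\log W_s(X)\le C_\alpha(i+1)^{2\alpha+2}2^i+w_i/s\le C_\alpha(i+1)^{2\alpha+2}2^i .
\]
We conclude by \eqref{eq:wills}, with the smallest $i$ such that $Cs\le r$.
\end{proof}

\subsection{Arbitrary norms}
Without any assumption on the norm, the cutting game is at most quadratically longer than the nonsmooth problem, up to a logarithm.

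\begin{proposition}\label{prop:any}
For any norm and any $X$, if $e_k<\rho$, then $K(3\rho)\le C(k+1)^2\log(3+D/\rho)$.
\end{proposition}

\begin{proof}
The rule runs the procedure of Lemma~\ref{lem:orth}. At stage $j$, let $H=a_1+F_j$, which has dimension $d\le k$, and set $\Omega=H\cap B(a_1,D+2\rho)$. The rule repeatedly proposes the centroid $z$ of $\Omega$, receives $g$, and replaces $\Omega$ by $\{y\in\Omega:\ip{g}{z-y}>0\}$. Each round either empties $\Omega$ or multiplies its $d$-dimensional volume by at most $2/3$.

Suppose that a surviving point $u$ is within $\rho$ of some $y_0\in H$. Every $y\in H\cap B(y_0,\rho)$ lies in the initial $\Omega$ and satisfies $\ip{g}{z-y}\ge3\rho-2\rho>0$ in each round. So $\Omega$ still contains this ball. Comparing volumes, this is impossible after $C(d+1)\log(3+D/\rho)$ rounds.

At that point the surviving set is disjoint from $H+B(0,\rho)$. If it is nonempty, separation gives a unit functional $h_j$ that vanishes on $F_j$ and satisfies $\ip{h_j}{u-a_1}\le-\rho$ for every surviving $u$. The rule passes $h_j$ to the procedure. By Lemma~\ref{lem:orth}, no point survives $k+1$ stages.
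\end{proof}

\section{Optimal convergence rates}\label{sec:main}

The following two theorems are our main results.

\begin{theorem}\label{thm:main}
Let $X$ be any compact convex set, $\nu\in(0,1]$, $N\ge2$ and $C\log N\le S\le N$. For the Euclidean norm,
\[
c\,\frac{e_N^{1+\nu}}{S^\nu}\ \le\ \cE_\nu(N,S)\ \le\ C\,\frac{(\bar e_N\log N)^{1+\nu}}{S^\nu}.
\]
For an $m$-polyhedral norm,
\[
c\,\frac{e_N^{1+\nu}}{(S\log N)^\nu}\ \le\ \cE_\nu(N,S)\ \le\ C\,\frac{(\bar e_N\log(mN))^{1+\nu}}{S^\nu}.
\]
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, let $b=C\log(m(N+1))\,N\bar e_N$, with $m=1$ in the Euclidean case. We take the constant of Theorem~\ref{thm:slow}, enlarged so that $b\ge D$. Let $r=8b/N$. For $r'\ge r$, the integer $T=\lfloor b/r'\rfloor+1$ satisfies $T\le N$ and $Tr'>b$. Theorem~\ref{thm:slow} then gives $K(r')\le T\le1+b/r'$. Hence
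\[
\sum_{j\ge0}(K(2^jr)-1)\le2b/r=N/4 .
\]
Since $D/r\le N$, Corollary~\ref{cor:alg} applies.
\end{proof}

If $(k+1)e_k\le CNe_N$ for all $k<N$, then $\bar e_N\le Ce_N\log N$. So the two sides of Theorem~\ref{thm:main} agree up to logarithms whenever the nonsmooth error decays no faster than $1/k$. The next theorem covers faster polynomial decay as well.

\begin{theorem}\label{thm:power}
Let $X$ be any compact convex set, $\nu\in(0,1]$ and $A,\alpha>0$.
\begin{enumerate}
\item[(a)] If $e_k\le A(k+1)^{-\alpha}$ for all $k\ge0$, then for all $N\ge2$,
\[
\cE_\nu(N)\le C_\alpha\,\frac{A^{1+\nu}(\log N)^{C_\alpha}}{N^{\nu+(1+\nu)\beta}},
\]
where $\beta=\alpha$ for the Euclidean norm and $\beta=\alpha/2$ for an arbitrary norm.
\item[(b)] Conversely, suppose that $\cE_\nu(N)\le A^{1+\nu}N^{-\nu-(1+\nu)\alpha}$ for some $N\ge2$. Then $e_N\le CAN^{-\alpha}$ for the Euclidean norm, and $e_N\le CAN^{-\alpha}\sqrt{\log N}$ for an arbitrary norm.
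\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is Theorem~\ref{thm:lower} with $S=N$.

For (a), rescale $X$ so that $A=1$. Then $D\le2$, and $K(r)=1$ for $r>2$. One call and one linear minimization give $\cE_\nu(N)\le D^{1+\nu}$, so we may assume $N\ge C_\alpha$. For the Euclidean norm and $\alpha\le1$, we have $\bar e_N\le CN^{-\alpha}\log N$, and Theorem~\ref{thm:main} applies.

In the two other cases, we have a bound $K(r)\le C_\alpha r^{-1/\beta}\log^\theta(2/r)$ for $r\le1$. For the Euclidean norm and $\alpha>1$, this is Theorem~\ref{thm:fast}, with $\theta=2\alpha+2$. For an arbitrary norm, it is Proposition~\ref{prop:any}, with $\theta=1$. Summing a geometric series,
\[
\sum_{j\ge0}(K(2^jr)-1)\le C_\alpha r^{-1/\beta}\log^\theta(2/r).
\]
This is at most $N/4$ for $r=C'_\alpha(\log^\theta N/N)^\beta$ with $C'_\alpha$ large. We conclude by Corollary~\ref{cor:alg} with $S=N$.
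\end{proof}

For a specific set, a direct choice of the measure in Lemma~\ref{lem:prior} can remove all logarithms. The following result sharpens the near-optimal rates of \cite{MBGM} for Euclidean smoothness, as a bound on oracle calls.

\begin{corollary}\label{cor:lp}
Let the norm be Euclidean and let $X$ be the unit $\ell_p$ ball of $\R^n$, with $1\le p\le2$. For $N\ge2$ and $C\log N\le S\le N<n$,
\[
\frac{c}{N^{(1+\nu)/p}\,S^\nu}\le\cE_\nu(N,S)\le\frac{C}{N^{(1+\nu)/p}\,S^\nu}.
\]
In particular, for $p=\nu=1$ and $S=N$, the optimal error is of exact order $1/N^3$.
\end{corollary}

\begin{proof}
Let $\mu$ have density $\psi$ proportional to $\exp(-\|u\|_p^p/s^p)$, and let $\xi$ have law $\mu$. The coordinates of $\xi$ are independent, with variance at most $2s^2$. The scalar inequality $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$ shows that, for $x\in X$ and a symmetric set $A$,
\[
\mu(x+A)\ge\int_A\sqrt{\psi(x+a)\psi(x-a)}\,da\ge\exp(-s^{-p})\,\mu(A).
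\]
By Lemma~\ref{lem:prior}, $K(r)\le1+Cr^{-p}$. Corollary~\ref{cor:alg} with $r=CN^{-1/p}$ gives the upper bound.

The lower bound follows from Theorem~\ref{thm:lower} and the classical estimate $e_N\ge(N+1)^{-1/p}$ \cite{NY}, which we recall. At each query, and at the output, choose an unused coordinate $i_t$ of largest absolute value and let $\sigma_t\in\{-1,1\}$ be its sign. Answer according to the maximum of the pieces $\sigma_tu_{i_t}$ chosen so far. These answers are valid for $\max_{t\le N+1}\sigma_tu_{i_t}$. This function is nonnegative at the output, and its minimum over $X$ is $-(N+1)^{-1/p}$.
\end{proof}

\section{Remarks and conclusion}

\paragraph{Limitations}
Algorithm~\ref{alg} takes $L$ and $\nu$ as inputs. Its arithmetic cost depends on the cutting rule, and Theorem~\ref{thm:slow} proves only that a short rule exists. The lower bounds are for deterministic methods. We do not know whether $\bar e_N$ can be replaced by $e_M$ in Theorem~\ref{thm:main}, for some $M$ within logarithmic factors of $N$. We also do not know whether the factor $2$ lost in Theorem~\ref{thm:power} for general norms is necessary.

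\paragraph{Conclusion}
The two kinds of steps in a bundle method account for the two factors in \eqref{law}. Null steps play the cutting game of the nonsmooth problem and carry the dependence on the feasible set. Serious steps supply the factor $S^{-\nu}$, which is the same in every geometry. For the Euclidean norm, the optimal polynomial rate of smooth minimization over any compact convex set is therefore determined by the nonsmooth one. With a Lipschitz gradient, an exponent $\alpha$ becomes $1+2\alpha$.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
In both cases below, $f_t$ is convex and its gradient is bounded by $1$ and $(3\kappa/\delta)$-Lipschitz. Its H\"older constant is then at most $2^{1-\nu}(3\kappa/\delta)^\nu\le3(\kappa/\delta)^\nu$.

\paragraph{Euclidean norm}
Let $p=\max_{i\le t}p_i$ and take the shifted Moreau envelope
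\[
f_t(y)=\frac\delta4+\min_u\Big\{p(u)+\frac{\|u-y\|^2}{\delta}\Big\}.
\]
Properties (a) and (b) are immediate, since $p$ is $1$-Lipschitz. If $u$ is the minimizer, then $\nabla f_t(y)=2(y-u)/\delta\in\partial p(u)$, and this gradient is $(2/\delta)$-Lipschitz. In particular $\|y-u\|\le\delta/2$. Under the hypothesis of (c), $p_{t+1}(u)\le p(y)-\delta/2\le p(u)$. So $u$ remains the minimizer, with the same value.

\paragraph{Arbitrary norm}
Let $a=1+1/\kappa\in(1,2)$, let $\Lambda_t$ be the unit simplex of $\R^t$, and set
\[
f_t(y)=\max_{\lambda\in\Lambda_t}\Big\{\sum_i\lambda_ip_i(y)+\frac\delta a\Big(1-\sum_i\lambda_i^a\Big)\Big\}.
\]
Properties (a) and (b) are again immediate. If $\lambda$ is optimal and $\lambda_i>0$, then
\[
p_i(y)-\delta\lambda_i^{a-1}\ge p_j(y)-\delta\lambda_j^{a-1}\qquad\text{for all }j,
\]
so $p_i(y)>\max_jp_j(y)-\delta$. A piece as in (c) thus receives weight zero. It changes neither the value nor the gradient $\sum_i\lambda_i\nabla p_i$.

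Finally, $\sum_i\lambda_i^{2-a}\le t^{a-1}\le3$ on $\Lambda_t$. By the Cauchy--Schwarz inequality, the Hessian of $\frac\delta a\sum_i\lambda_i^a$ satisfies, in any direction $d$,
\[
\delta(a-1)\sum_i\lambda_i^{a-2}d_i^2\ge\frac{\delta}{3\kappa}\|d\|_1^2 .
\]
Hence the maximizer is a $(3\kappa/\delta)$-Lipschitz function of $(p_i(y))_{i\le t}$, from $\ell_\infty$ to $\ell_1$. As $\|\nabla p_i\|_*\le1$, the gradient of $f_t$ is $(3\kappa/\delta)$-Lipschitz. \qed

\end{document}
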